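# A Short Proof and a Correction for Optimal Counterfactual Search in Tree Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OCEAN model of Parmentier and Vidal (2021) computes optimal counterfactual explanations for tree ensembles. Its main theorem asserts that the model is consistent with all splits, has linear size, and has a linear relaxation at least as tight as that of Cui et al. (2015). We prove the first two assertions in a few lines. The third is false as printed, as an ensemble of three stumps shows. It becomes true for every ensemble once we add two inequalities per numerical split, which remove no integer solution and keep the size linear. The proof consists of one interlacing sequence and one telescoping identity. For numerical and binary features, we also determine exactly which tree structures satisfy the printed assertion without this repair.

## 1. Introduction

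A counterfactual explanation tells a person what to change in order to obtain a different decision from a classifier. For tree ensembles, the cheapest change can be found by mixed-integer programming, and OCEAN is a standard model for this purpose. Theorem 2 of Parmentier and Vidal (2021) gives it three guarantees: (i) consistency of the feature values with the splits, (ii) a number of non-zero coefficients linear in the number of splits, and (iii) a linear relaxation no weaker than that of the optimal action extraction (OAE) model of Cui et al. (2015).

Most of the original proof concerns (iii), which it details for numerical features only. That argument has three complications:

- **(a)** It starts from an optimal solution, and uses convexity of the loss to fix two boundary variables per feature.
- **(b)** It truncates small variables, so the costs are compared only up to an error term.
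- **(c)** It tracks an index shift at the origin point, and locates the cheapest point of each cell by a case analysis.

It also uses an invalid inequality, and the conclusion itself fails on some instances. **We therefore do not prove (iii) as printed. We refute it and prove a corrected statement.**

**Our results are as follows.**

1. We give a short, self-contained proof of (i), (ii) and the corrected (iii), for numerical, binary and categorical features (Theorem 2). None of (a)–(c) is needed.
2. We show that the printed relaxation can be weaker than that of OAE by an arbitrarily large factor (Proposition 3).
3. For numerical and binary features, we characterize the tree structures on which the printed claim holds (Theorem 4). The proof of Theorem 2 does not use this.

## 2. Background

### 2.1. Linear Relaxations

A *relaxed solution* of a mixed-integer model $M$ satisfies its constraints with each domain $\{0,1\}$ replaced by $[0,1]$. We write $\mathrm{LP}(M)$ for the infimum of the objective over the relaxed solutions, or $+\infty$ if there are none. As in the original proof, $M$ is *at least as tight* as $M'$ if $\mathrm{LP}(M)\ge \mathrm{LP}(M')$.

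### 2.2. Counterfactual Search with Decision Logic Constraints

Consider an ensemble of binary trees, each with at least one split, and let $N_v$ be the total number of internal nodes. An internal node $v$ has children $l(v)$ and $r(v)$.

- A numerical feature $x$ ranges over $[0,1]$. A split with threshold $a\in[0,1)$ sends $x\le a$ left and $x>a$ right.
- A split on a categorical feature sends one category right and the others left.
- A binary feature is treated as a categorical feature with two categories.

Tree $t$ has weight $w_t$, and leaf $e$ gives probability $p_{ec}$ to class $c$. Both models have a variable $y_e$ for each leaf, and impose the target class $c^*$ by

$$z_c=\sum_t\ \sum_{e\text{ leaf of }t} w_t\,p_{ec}\,y_e,\qquad z_{c^*}>z_c\quad(c\ne c^*). \tag{1}$$

The cost of an explanation is a sum of one loss $\ell$ per feature. Categorical losses are arbitrary. The original comparison takes numerical losses to be convex and piecewise linear; we only need them to be continuous.

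We state OAE in the form used in that comparison. The *cells* of a feature are its categories, or the intervals into which its thresholds cut $[0,1]$. Each cell $A$ has a variable $\alpha_A$. For a non-root node $s$, let $\alpha(s)$ be the sum of $\alpha_A$ over the cells that the split at the parent of $s$ sends to $s$. Let $\pi(e)$ be the set of non-root nodes on the path to leaf $e$, including $e$. OAE minimizes $\sum_A\alpha_A\inf_A\ell$ over binary $y$ and $\alpha$, subject to (1) and, for every tree $t$, feature $i$ and leaf $e$,

$$\sum_{e\text{ leaf of }t}y_e=1,\qquad \sum_{A\text{ cell of }i}\alpha_A=1,\qquad y_e\le\frac1{|\pi(e)|}\sum_{s\in\pi(e)}\alpha(s). \tag{2}$$

The inequalities in (2) are the *decision logic constraints*.

**Related studies.** Kantchelian et al. (2016) and Mišić (2020) encode a numerical feature by ordered variables, one per threshold and common to all trees. Emine et al. (2024) use continuous variables of this kind. Our repair (9) is the split constraint of the first two models, so the constraint itself is not new. Mišić (2020, Proposition 2 of the arXiv version) also compares split-wise with leaf-wise constraints, and the last step of our proof follows the same idea. Biggs and Perakis (2023) and Kim et al. (2025) develop further formulations and convex hull results. Khouna et al. (2026) use the original OCEAN model as their mixed-integer baseline. We know of no other proof of the theorem considered here, and of no earlier correction.

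Turning ordered variables into weights by successive differences is classical (see Vielma, 2015), and the original proof does so too. Our contribution is the sequence whose differences are taken. Our arguments for integrality, consistency and size are condensed forms of those of Parmentier and Vidal (2021).

## 3. Methodology

We first recall the printed model and then state the corrected theorem. We omit the feature index when a single feature is considered.

### 3.1. Branch Choices

Every node carries a flow $y_v\in[0,1]$. With $V_{td}$ the set of internal nodes of tree $t$ at depth $d$, the constraints are

$$y_{\mathrm{root}(t)}=1,\qquad y_v=y_{l(v)}+y_{r(v)}, \tag{3}$$

$$\sum_{v\in V_{td}}y_{l(v)}\le\lambda_{td},\qquad \sum_{v\in V_{td}}y_{r(v)}\le1-\lambda_{td},\qquad\lambda_{td}\in\{0,1\}. \tag{4}$$

**Theorem 1** (Parmentier and Vidal, 2021). *Under (3)–(4), $y$ is the indicator of one root-to-leaf path in each tree.*

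The supplementary material proves this theorem and the later ones.

### 3.2. Feature Consistency

**Numerical features.** Let $0=x^0\le x^1<\dots<x^k<x^{k+1}=1$ be the *levels* of the feature. They include its thresholds, its origin value and the breakpoints of its loss. Put $\Delta^j=x^{j+1}-x^j$. For $1\le j\le k$, let $V^j$ be the possibly empty set of nodes, over all trees, that split this feature at $x^j$. Given a constant $\epsilon\in(0,1)$, the constraints are

$$1\ge\mu^0\ge\dots\ge\mu^k\ge0,\qquad x=\sum_{j=0}^k\Delta^j\mu^j, \tag{5}$$

$$y_{l(v)}\le1-\mu^j,\qquad y_{r(v)}\le\mu^{j-1},\qquad\epsilon\,y_{r(v)}\le\mu^j\qquad(v\in V^j). \tag{6}$$

**Binary and categorical features.** Each category $j$ has a variable $\nu^j\in\{0,1\}$, with

$$\sum_j\nu^j=1,\qquad y_{r(v)}\le\nu^j\le1-y_{l(v)}\quad\text{whenever $v$ sends category $j$ right.} \tag{7}$$

For a binary feature $x$, read $\nu^1=x$ and $\nu^0=1-x$.

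We call $F$ the model with constraints (1) and (3)–(7). It is Formulation (8–27) of Parmentier and Vidal (2021).

### 3.3. Objective Function

A categorical feature contributes $\sum_j\ell(j)\nu^j$ to the objective. A numerical feature contributes

$$f(\mu)=\ell(x^0)+\sum_{j=0}^k\big(\ell(x^{j+1})-\ell(x^j)\big)\mu^j. \tag{8}$$

### 3.4. Ties at a Threshold

In (6), one variable controls the left branch and, apart from the $\epsilon$ term, another controls the right branch. A relaxed solution can therefore sit next to a threshold and be sent almost entirely left in one tree and right in another. To prevent this, we add a continuous variable $\omega^j$ for each threshold, with

$$y_{r(v)}\le\omega^j\le1-y_{l(v)}\qquad(v\in V^j). \tag{9}$$

Call the resulting model $F^+$. Constraints (9) imply

$$y_{l(u)}+y_{r(v)}\le1\qquad\text{for all $u,v\in V^j$, all $j$ and all numerical features.} \tag{$\star$}$$

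For the size bound we use conventions that the original count also needs. The number of classes is bounded, features that no tree tests are omitted, and each feature has boundedly many levels or categories that no split uses.

**Theorem 2.** *For every ensemble and every $\epsilon\in(0,1)$:*

- *(i) The feature values of any feasible solution of $F$ follow, in every tree, the path selected by $y$. The solution extends to a feasible solution of $F^+$.*
- *(ii) The constraint matrices of $F$ and $F^+$ have $O(N_v)$ non-zero terms.*
- *(iii) Any relaxed solution of $F$ that satisfies $(\star)$ yields a relaxed solution of OAE with the same leaf values and no greater cost. In particular, $\mathrm{LP}(F^+)\ge\mathrm{LP}(\mathrm{OAE})$.*

For $u=v$, condition $(\star)$ follows from (3). Part (iii) thus gives the printed claim $\mathrm{LP}(F)\ge\mathrm{LP}(\mathrm{OAE})$ whenever no numerical split occurs twice.

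## 4. Limits of the Printed Formulation

### 4.1. A Counterexample

Take one numerical feature with origin $0$ and loss $\ell(x)=x$. Take two classes, thresholds $0<a<b<1$, and three hard-voting stumps of unit weight. They vote for $c^*$ when $x\le a$, when $x>a$, and when $x>b$, respectively. The ensemble predicts $c^*$ exactly on $(b,1]$.

**Proposition 3.** *On this instance, $\mathrm{LP}(F)\le a+\epsilon(1-a)$, whereas $\mathrm{LP}(\mathrm{OAE})\ge b/2$.*

*Proof.* The levels are $0,a,b,1$. Take $(\mu^0,\mu^1,\mu^2)=(1,\epsilon,\epsilon)$ and the following flows.

| Stump | Threshold | Left flow $=\lambda$ | Right flow | Vote for $c^*$ |
|---|---|---|---|---|
| 1 | $x^1=a$ | $1-\epsilon$ | $\epsilon$ | $1-\epsilon$ |
| 2 | $x^1=a$ | $0$ | $1$ | $1$ |
| 3 | $x^2=b$ | $1-\epsilon$ | $\epsilon$ | $\epsilon$ |

The relaxed constraints (3)–(6) hold, class $c^*$ wins by two votes to one, and (8) equals $a+\epsilon(1-a)$.

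In OAE, let $\alpha_1,\alpha_2,\alpha_3$ be the weights of $[0,a]$, $(a,b]$, $(b,1]$. By (2),

$$z_{c^*}\le\alpha_1+(\alpha_2+\alpha_3)+\alpha_3=1+\alpha_3.$$

The two scores sum to $3$, so (1) forces $\alpha_3>1/2$. The cost $a\alpha_2+b\alpha_3$ then exceeds $b/2$. ∎

For $a=0.1$, $b=0.9$ and $\epsilon=0.01$, the two bounds are $0.109$ and $0.45$. Their ratio is unbounded as $a,\epsilon\to0$. The example still applies if the strict inequality in (1) is implemented with any margin in $(0,1]$.

The original proof of (iii) deduces $y_{l(v)}\le1-\mu^{j-1}$ from its constraints (15) and (16). These state $\mu^{j-1}\ge\mu^j$ and $y_{l(v)}\le1-\mu^j$, so the monotonicity points the wrong way. For stump 1, the deduced inequality reads $1-\epsilon\le0$.

### 4.2. Exact Range of Validity

Let $R(s)$ be the set of points that reach node $s$. A *contact* is a pair of nodes $u,v$ in different trees, with the same numerical split, such that the closures of $R(l(u))$ and $R(r(v))$ meet.

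**Theorem 4.** *Fix trees of depth at most $D$ on numerical and binary features, with every $R(s)$ non-empty.*

- *(i) If there is no contact, then $\mathrm{LP}(F)\ge\mathrm{LP}(\mathrm{OAE})$ for all weights, leaf probabilities and losses.*
- *(ii) If there is a contact and $\epsilon<1/(2D)$, then this inequality fails for some weights and leaf probabilities.*

## 5. Discussion

The error concerns only the strength of the relaxation. The models $F$ and $F^+$ have the same integer solutions, so the explanations obtained by solving OCEAN to optimality are unaffected. The model $F^+$ has all three announced properties and needs no new integer variable. We have run no experiments, and whether constraints (9) reduce solution times remains to be tested.

## Supplementary Material – Proofs

**Proof of Theorem 1.** At each internal node, (4) forces one child to have zero flow, and (3) passes all the flow to the other. The unit of flow at the root therefore follows a single path. ∎

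**Proof of Theorem 2.**

**(i)** By Theorem 1, it suffices to check that a child with flow $1$ lies on the side chosen by the feature value. For binary and categorical splits, this is (7). For $v\in V^j$, (5) gives

$$x-x^j=\sum_{h\ge j}\Delta^h\mu^h-\sum_{h<j}\Delta^h(1-\mu^h).$$

If $y_{l(v)}=1$, then $\mu^j=0$, so the first sum vanishes and $x\le x^j$. If $y_{r(v)}=1$, then $\mu^{j-1}=1$ and $\mu^j\ge\epsilon$, so the second sum vanishes and $x>x^j$. Consequently (9) holds with $\omega^j$ the indicator of $x>x^j$.

**(ii)** Each split accounts for $O(1)$ terms in (3), (4), (6), (9) and the inequalities of (7), where $\lambda_{td}$ is charged to a node of $V_{td}$. Each of the at most $2N_v$ leaves accounts for $O(1)$ terms in (1). Each of the $O(N_v)$ levels and categories accounts for $O(1)$ terms in (5) and the equation of (7).

**(iii)** We construct nonnegative cell weights $\alpha$, summing to $1$ for each feature, that do not increase the cost and satisfy

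$$y_s\le\alpha(s)\qquad\text{for every non-root node }s. \tag{10}$$

For a binary or categorical feature, take $\alpha=\nu$. The cost is unchanged, and (10) is (7).

For a numerical feature, set $q^0=1$, $q^{k+1}=0$ and

$$q^j=\max\big(\{\mu^j\}\cup\{y_{r(v)}:v\in V^j\}\big)\qquad(1\le j\le k).$$

By (5) and (6), the two sequences interlace:

$$q^j\ge\mu^j\ge q^{j+1}\qquad(0\le j\le k).$$

Let $J^0=[0,x^1]$ and $J^j=(x^j,x^{j+1}]$ for $1\le j\le k$. Give $J^j$ the weight $q^j-q^{j+1}$, and give each cell the total weight of the intervals $J^j$ that it contains. These weights are nonnegative and sum to $1$.

For $v\in V^j$, the weight to the right of $x^j$ is $\alpha(r(v))=q^j\ge y_{r(v)}$. By (6) and $(\star)$, every term in the maximum defining $q^j$ is at most $1-y_{l(v)}$. Hence $\alpha(l(v))=1-q^j\ge y_{l(v)}$, which proves (10).

For the cost, the $q$ terms in the first line below telescope to $\ell(x^0)$:

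$$\begin{aligned}
f(\mu)&=\sum_{j=0}^k\Big[(q^j-\mu^j)\,\ell(x^j)+(\mu^j-q^{j+1})\,\ell(x^{j+1})\Big]\\
&\ge\sum_{j=0}^k(q^j-q^{j+1})\inf_{J^j}\ell\ \ge\ \sum_A\alpha_A\inf_A\ell .
\end{aligned}$$

The first inequality holds because both coefficients are nonnegative and $\ell$ is continuous. The second holds because each $J^j$ lies in a cell.

Finally, keep the leaf values $y_e$. They satisfy (1), and they sum to $1$ in each tree by (3). For each $s\in\pi(e)$, (3) and (10) give $y_e\le y_s\le\alpha(s)$. Averaging over $s$ yields (2). ∎

## Supplementary Material – Range of Validity

**Proof of Theorem 4.**

**(i)** By Theorem 2(iii), it suffices to show that every relaxed solution of $F$ satisfies $(\star)$. For $u,v\in V^j$, the regions $R(l(u))$ and $R(r(v))$ are disjoint and non-empty. If $u$ and $v$ lie in the same tree, then $l(u)$ and $r(v)$ have no leaf in common, and (3) gives $(\star)$.

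Otherwise, the closures of the two regions are disjoint boxes, so they are disjoint in some coordinate. Recall that flow does not increase along a path.

- If the coordinate is binary, one of the two root paths turns left on it and the other turns right. By (7), the two flows are at most $1-\nu^1$ and $\nu^1$.
- If it is numerical, one path turns left at a level $x^h$ and the other turns right at a level $x^m$ with $m>h$. By (5) and (6), the two flows are at most $1-\mu^h$ and $\mu^{m-1}\le\mu^h$.

In both cases $(\star)$ follows.

**(ii)** Let $u,v$ be a contact, and let $\xi$ be a point in both closures. Each region is a finite union of leaf regions. We can therefore choose a leaf $e$ in the subtree of $l(u)$ and a leaf $e'$ in the subtree of $r(v)$ whose regions have $\xi$ in their closures. Call a numerical split a *tie* if its threshold equals the corresponding coordinate of $\xi$. The paths to $e$ and $e'$ follow $\xi$ except possibly at ties.

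We build a relaxed solution of (3)–(7). Set the binary features as in $\xi$. For each numerical feature, set $\mu^0=1$. For $j\ge1$, set $\mu^j$ to $1$, $\epsilon$ or $0$ according as $x^j$ is below, equal to or above the coordinate of $\xi$.

Let $P_t$ be the path of tree $t$ that turns right at ties and follows $\xi$ elsewhere. In each of the trees containing $e$ and $e'$, send flow $1-\epsilon$ to that leaf and flow $\epsilon$ along $P_t$. In the other trees, send all the flow along $P_t$. Let $\lambda_{td}$ be the total flow turning left at depth $d$ of tree $t$.

Away from ties, all flow takes the side of $\xi$, so (6) and (7) hold. At a tie, $\mu^{j-1}=1$, $\mu^j=\epsilon$, and the left flow is at most $1-\epsilon$, so (6) holds too. This relaxed solution has

$$y_e+y_{e'}\ge2-2\epsilon>2-1/D.$$

Now consider any relaxed solution of (2), and put $\beta=\alpha(l(u))=1-\alpha(r(v))$. Since every $\alpha(s)$ is at most $1$, the decision logic constraints give $y_e\le1-(1-\beta)/D$ and $y_{e'}\le1-\beta/D$. Hence $y_e+y_{e'}\le2-1/D$.

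Take unit weights and two classes. Let the probability of $c^*$ minus that of the other class be $1/(2D)$ at $e$ and $e'$, be $1/(2D)-1$ at the other leaves of their two trees, and be $0$ elsewhere. Then (1) reads $y_e+y_{e'}>2-1/D$. Thus $\mathrm{LP}(F)$ is finite, while $\mathrm{LP}(\mathrm{OAE})=+\infty$. ∎
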